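# A SHORT PROOF OF GRADIENT REVERSAL IN LOOPED NETWORKS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Truncated backpropagation trains a looped network with only part of its gradient. For a normalized hierarchical loop with $m$ low-level updates per cycle, Anonymous (2026) proved that the truncated and full gradients can be nearly opposite, and that the ascent region has thickness $\Theta(m2^{-m})$ and initialization probability $\Theta((m2^{-m})^5)$. We give a shorter, self-contained proof of the whole theorem. When each cycle has its own copy of the low matrix, the limiting loop agrees to second order with a matrix product plus one correction per cycle. The Hessian of the loss is therefore symmetric in the copies, and it determines the derivatives of both gradients. A single expansion then holds on a neighborhood independent of depth, and completing a square gives the inner and outer bounds together. The argument also removes the restriction to small rotation angles.

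## 1 INTRODUCTION

A looped network applies the same modules many times, so its gradient is a sum over their uses. Truncated backpropagation saves memory by dropping some of the terms (Williams & Peng, 1990). Near a critical set, even an exponentially small dropped term can decide whether an update raises or lowers the loss. Anonymous (2026, Theorem 3.2) made this precise for a loop with two trainable $2\times2$ matrices. Near a three-dimensional critical manifold, ascent is confined to a tube of radius $\Theta(m2^{-m})$, occupies a fraction of it bounded away from zero, and includes points where the gradient cosine tends to $-1$.

Their proof, the only earlier one we know, divides the work in two ways. The full and truncated gradients receive separate derivative estimates and separate linearizations. The inside and outside of the tube also receive separate arguments, the latter requiring a convergence rate that is sharp as a function of position. We show that neither division is needed.

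We make three contributions. ♠ **One Hessian.** A matrix product gives the Hessian of the loss with untied low matrices. Nondegeneracy and the effect of truncation can both be read from the resulting formula. ♥ **One region.** Any geometric rate of convergence gives an expansion on a fixed neighborhood, from which the ascent and descent bounds follow at once. ♣ **Full strength.** We obtain every assertion of the theorem under its original data assumption, for all rotation angles $|\varphi|<\pi/2$. The proof uses calculus, the contraction principle, and tubular coordinates. It invokes no result of the original paper.

## 2 PRELIMINARIES

The model and the data assumption are those of Anonymous (2026).

### 2.1 Forward computation and objective

Fix an integer $C\ge2$ and $\kappa\in(0,1)$. Write $e(t)=(\cos t,\sin t)^\top$ and $N(v)=v/\|v\|$. The parameter is a pair of $2\times2$ matrices $\theta=(A,B)\in\mathbb R^8$, with the Frobenius inner product. On a scalar input $X$, the states start at $\mathbf h=e(X)$ and $\mathbf l=e(0)$. Each of the $C$ cycles performs

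$$\mathbf l\leftarrow N(B(\mathbf l+\mathbf h))\quad(m\text{ times}),\qquad\text{then}\qquad \mathbf h\leftarrow N(A(\mathbf h+\mathbf l)).\tag{1}$$

The $m$ low updates of a cycle form a *group*. The output is the final $\mathbf h$, and the loss is $F_m(\theta)=\mathbb E[1-\langle\mathbf h,e(\kappa X)\rangle]$. A subscript $\infty$ denotes the limit $m\to\infty$. Throughout, $p=2^{-m}$ and $s=mp$.

### 2.2 Gradients and alignment

The full gradient is $g_{\mathrm F,m}=\nabla F_m$. The truncated gradient $g_{\mathrm T,m}$ treats the output of the first group as a constant. Their alignment is $D_m=\langle g_{\mathrm F,m},g_{\mathrm T,m}\rangle$, and the ascent region is $\{D_m<0\}$.

Let $G_m(A,B_1,\dots,B_C)$ be the *untied loss*, in which group $i$ uses $B_i$. The output of the first group depends on no parameter except $B_1$, and $B_1$ acts only through that output. Hence, at $B_1=\dots=B_C=B$,

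$$g_{\mathrm F,m}=\Big(\nabla_AG_m,\ \sum_{i=1}^C\nabla_{B_i}G_m\Big),\qquad g_{\mathrm T,m}=\Big(\nabla_AG_m,\ \sum_{i=2}^C\nabla_{B_i}G_m\Big).\tag{2}$$

Let $P$ be the operator that fixes the $A$-block and multiplies the $B$-block by $r_C=(C-1)/C$. We write $\|z\|_P^2=\langle z,Pz\rangle$.

### 2.3 Data moments and local geometry

**Assumption 2.1 (Data moments).** The law of $X$ is symmetric, and $|X|\le a_0<\pi$. With $r=\sin((1-\kappa)X)$, $c=\cos((1-\kappa)X)$, and $K=\mathbb E[c\sin^22X]$,

$$\mathbb E[r\sin2X]=0,\qquad B_0:=\mathbb E[2Xr\cos2X]\ne0,\qquad J:=\mathbb E[r\sin4X]>0,\qquad K+J>0,$$

$$M_2:=\begin{pmatrix}\mathbb Ec&\mathbb E[c\cos2X]\\ \mathbb E[c\cos2X]&\mathbb E[c\cos^22X]-J\end{pmatrix}\succ0.$$

Let $\mathsf R_\varphi$ be rotation by $\varphi$. Fix any $\varepsilon\in(0,\pi/2]$ and consider the three-dimensional submanifold

$$\mathcal M=\{(\alpha\mathsf R_\varphi,\beta\mathsf R_{-\varphi}):\alpha,\beta>0,\ |\varphi|<\varepsilon\}.$$

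Fix a nonempty compact patch $\mathcal M_0\subset\mathcal M$ and a compact neighborhood $\mathcal M_1$ of it in $\mathcal M$. For $\bar\theta\in\mathcal M$, put

$$H=\nabla^2F_\infty(\bar\theta),\qquad f=\lim_{m\to\infty}g_{\mathrm F,m}(\bar\theta)/s,$$

and let $H_N$ be the restriction of $H$ to the five-dimensional normal space. We prove below that these objects exist. Implied constants may depend on the task, $C$, and $\mathcal M_1$, but not on $m$, $X$, or $\bar\theta\in\mathcal M_1$.

## 3 GRADIENT REVERSAL FROM ONE EXPANSION

We state the expansion first and then the theorem that it implies. Appendix A contains the complete proofs.

### 3.1 Both gradients on a fixed neighborhood

**Proposition 3.1 (Uniform gradient expansion).** *Suppose Assumption 2.1 holds. At each $\bar\theta\in\mathcal M$, we have $\nabla F_\infty(\bar\theta)=0$ and $\ker H=T_{\bar\theta}\mathcal M$. The vector $f$ is a nonzero normal vector with zero $A$-block. Both $H$ and $f$ are continuous in $\bar\theta$. There are $\delta_0>0$ and $\rho\in(0,1)$ such that, for $\bar\theta\in\mathcal M_1$ and $\|n\|\le\delta_0$,*

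$$\begin{aligned}g_{\mathrm F,m}(\bar\theta+n)&=Hn+sf+O(p+\rho^m\|n\|+\|n\|^2),\\ g_{\mathrm T,m}(\bar\theta+n)&=PHn+O(p+\rho^m\|n\|+\|n\|^2).\end{aligned}\tag{3}$$

The factor $P$ comes from a symmetry. The Hessian of $G_\infty$ does not distinguish the $C$ groups, so dropping one removes exactly a fraction $1/C$ of the low block. The term $sf$ comes from the first group, which is the only one that starts far from its equilibrium.

For $\|n\|=O(s)$, the remainder is $O(p)$, and we recover Proposition 3.1 of Anonymous (2026). The advantage of (3) is that its remainder is small relative to $s+\|n\|$ throughout a small fixed neighborhood.

### 3.2 Reversal by completing a square

**Theorem 3.2 (Geometry of the ascent region; Anonymous, 2026, for small $\varepsilon$).** *Suppose Assumption 2.1 holds. There are a neighborhood $U$ of $\mathcal M_0$ and constants $K_{\rm out},c_{\rm in},c_{\rm asc}>0$, none depending on $m$, with the following properties for all large $m$.*

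1. *If $\theta\in U$ and $\operatorname{dist}(\theta,\mathcal M)\ge K_{\rm out}s$, then $D_m(\theta)>0$.*
2. *For each $\bar\theta\in\mathcal M_0$, we have $D_m\le-c_{\rm asc}s^2$ on the normal ball of radius $c_{\rm in}s$ about*
$$\theta_m(\bar\theta)=\bar\theta-\tfrac s2H_N^{-1}f.$$
3. *At $\theta_m(\bar\theta)$, we have $\cos(g_{\mathrm F,m},g_{\mathrm T,m})\to-1$, and the output is within $O(p)$ of the infinite-depth output at the same parameter.*
4. *Let $\theta_0$ have a fixed bounded density that is supported on $U$ and has a positive lower bound near $\mathcal M_0$. Then*
$$\Pr\{D_m(\theta_0)<0\}=\Theta(s^5)=\Theta\big((m2^{-m})^5\big).$$

To see the geometry, put $n=sz$ with $z$ normal, and let $z_*=-\frac12H_N^{-1}f$. The leading terms of (3) have inner product $s^2\Psi(z)$, where

$$\Psi(z)=\langle Hz+f,PHz\rangle=\|H(z-z_*)\|_P^2-\tfrac14\|f\|_P^2.\tag{4}$$

Thus $\Psi$ is negative exactly inside a five-dimensional ellipsoid, whose center corresponds to $\theta_m(\bar\theta)$.

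### 3.3 What the argument replaces

Table 1 compares the two proofs. We keep several ideas from Anonymous (2026): angle coordinates, parameter copies, the moment identities, the Taylor expansion that produces the factor $m$, and the volume count. The value of the tied Hessian is also theirs. The new steps are the product formula for the untied loop, the use of its symmetry, and the treatment of the whole neighborhood through (3) and (4).

Table 1: The steps of the two proofs. Labels in the middle column refer to the original appendix.

| Step | Anonymous (2026) | This paper |
|---|---|---|
| Control in depth | Recursions for three derivative orders, further recursions for masked sensitivities, and position-dependent tail rates (A.3) | One scalar induction, with any geometric rate |
| Hessian | Exponential coordinates, Lie brackets, a change of frame, and continuity in $\varphi$ (A.4) | One matrix product, for all $\varphi$ |
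| Truncated derivative | A second expansion, cycle by cycle (A.4) | Symmetry of the same Hessian |
| Omitted term | A transfer matrix, with separate bounds for later groups and the high block (A.5) | One forward recursion for all blocks |
| Sign of $D_m$ | A six-term bound and an optimization over distance outside the tube, and a local expansion inside (A.6) | The completed square (4) |

## 4 RELATED WORK

**Looped networks and truncated gradients.** Writing a shared gradient as a sum over parameter copies is standard (Pascanu et al., 2013). Shalev Merin (2026) measures the dropped part of this sum in looped language models. Schiller & Müller (2026) bound the truncation error for stable recurrent models and deduce positive alignment when the truncated gradient exceeds that bound. Such norm bounds indicate where ascent cannot occur. Showing that it does occur requires the direction of the error, which Anonymous (2026) found for the present model.

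**Differentiating contractive iterations.** Convergence of the derivatives of a contractive iteration is classical (Gilbert, 1992). Our Lemma A.1 is a scalar case of the fiber contraction argument of Hirsch & Pugh (1970), and we include its proof. Error bounds of order $mq^m$, for a contraction factor $q$, appear in Grazzi et al. (2020) and Mehmood et al. (2026). We need this precision only on $\mathcal M$, where the iteration is affine and can be summed directly.

## 5 CONCLUSION

Gradient reversal in the normalized loop rests on two properties of the untied loss at the critical set. Its limiting Hessian treats all groups alike, whereas its finite-depth gradient is concentrated in the first group. Taylor's theorem turns these properties into the quadratic (4), which gives the location, thickness, and probability of the ascent region.

## AI USE STATEMENT

This paper was written by an AI system. It relies on no numerical computation, and its proofs have not been machine-checked.

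# APPENDIX

## A PROOFS FOR THE NORMALIZED MODEL

### A.1 Angles and smooth convergence

For a matrix $W$ with $\langle e(t),We(t)\rangle>0$ for all $t$, define

$$\phi_W(t)=t+\arctan\frac{\langle e'(t),We(t)\rangle}{\langle e(t),We(t)\rangle}.\tag{5}$$

This is the unique argument of $We(t)$ within $\pi/2$ of $t$. In particular, $\phi_W\circ\phi_{W'}=\phi_{WW'}$ for $W,W'$ near $I$. Let $\Omega$ be the set of such matrices that also satisfy $|\phi_W'|<2$ everywhere. It is open by periodicity, and it contains $\alpha\mathsf R_\varphi$ whenever $\alpha>0$ and $|\varphi|<\pi/2$.

Suppose the two state angles differ by less than $\pi$, as they do initially. The sum of the states is then a positive multiple of $e(t)$, where $t$ is the mean of the angles. An update replaces one angle by $\phi_W(t)$, so the difference stays below $\pi/2+\pi/2$.

Let $h_i$ be the high angle after cycle $i$, and let $t_{i,j}$ be the mean angle after $j$ low updates in that cycle. On $\Omega^{C+1}$, the untied loop is therefore

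$$t_{i,j+1}=\tfrac12\big(h_{i-1}+\phi_{B_i}(t_{i,j})\big),\qquad h_i=\phi_A(t_{i,m}),\qquad t_{i+1,0}=t_{i,m}+\tfrac12(h_i-h_{i-1}),\tag{6}$$

with $h_0=X$ and $t_{1,0}=X/2$.

**Lemma A.1 (Smooth convergence).** *On each compact subset of $\Omega^{C+1}$, there is $\rho\in(0,1)$ such that $h_i$, $t_{i,0}$, $G_m$, and each of their parameter derivatives converge at rate $O(\rho^m)$, uniformly for $|X|\le a_0$. The limits are smooth, and are obtained by replacing each $t_{i,m}$ by the fixed point of its iteration.*

*Proof.* Consider one group $t_{j+1}=\frac12(h+\phi_B(t_j))$ as a function of $\zeta=(B,h,t_0)$ in a compact set. Choose $q<\rho<1$ with $|\phi_B'|/2\le q$ on $\mathbb R$. By contraction, $t_j$ converges to the fixed point at rate $O(\rho^j)$.

A partial $\zeta$-derivative $y_j$ of $t_j$ of order $k\ge1$ satisfies

$$y_{j+1}=a_jy_j+b_j,\qquad a_j=\tfrac12\phi_B'(t_j),$$

where $b_j$ is a fixed smooth function of $\zeta$ and the derivatives of $t_j$ of orders $0,\dots,k-1$. By induction on $k$, we have $a_j\to a$ and $b_j\to b$ at rate $O(\rho^j)$. For $y=b/(1-a)$, this gives $|y_{j+1}-y|\le q|y_j-y|+O(\rho^j)$, so $y_j-y=O(\rho^j)$.

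The loop composes $C$ such groups with fixed smooth maps. The chain rule and the expectation over $X$ preserve the rate. ∎

### A.2 Local coordinates and moments

Fix $\bar\theta=(\alpha\mathsf R_\varphi,\beta\mathsf R_{-\varphi})$ and use the affine coordinates

$$A=\alpha\mathsf R_\varphi(I+Y),\qquad B_i=\beta\mathsf R_{-\varphi}(I+Z_i).$$

With $x_i=h_i-\varphi$, the scales and rotations drop out of (6):

$$t_{i,j+1}=\tfrac12\big(x_{i-1}+\phi_{I+Z_i}(t_{i,j})\big),\qquad x_i=\phi_{I+Y}(t_{i,m}),\qquad t_{i+1,0}=t_{i,m}+\tfrac12(x_i-x_{i-1}).\tag{7}$$

Here $x_0=X-\varphi$, and $G_m=\mathbb E[1-\cos((1-\kappa)X+x_C-x_0)]$.

For a matrix $Z=(z_{kl})$, put

$$w_Z(t)=\langle e'(t),Ze(t)\rangle=\tfrac12\big[(z_{21}-z_{12})+(z_{21}+z_{12})\cos2t+(z_{22}-z_{11})\sin2t\big].$$

The map $Z\mapsto w_Z$ is linear onto $\mathcal V=\operatorname{span}\{1,\cos2t,\sin2t\}$. This space is closed under translation and differentiation, so it contains

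$$u(X)=w_Y(X-\varphi),\qquad v_i(X)=w_{Z_i}(X-\varphi).$$

Since $w_Z'=\operatorname{tr}Z-2\langle e,Ze\rangle$, the fraction in (5) for $W=I+Z$ equals $w_Z/(1+\frac12\operatorname{tr}Z-\frac12w_Z')$. Hence

$$\phi_{I+Z}(t)=t+(1-\tfrac12\operatorname{tr}Z)\,w_Z(t)+\tfrac12(w_Zw_Z')(t)+O(\|Z\|^3).\tag{8}$$

By smoothness and periodicity, this expansion is uniform in $t$ and may be differentiated in $t$.

Write $w\in\mathcal V$ as $w(X)=[w]_0+[w]_1\cos2X+[w]_2\sin2X$. Then

$$ww'=[w]_0w'+2[w]_1[w]_2\cos4X+([w]_2^2-[w]_1^2)\sin4X.$$

The function $r$ is odd, $c$ is even, and odd functions of $X$ have mean zero. Assumption 2.1 therefore gives

$$\begin{gathered}\mathbb E[rw]=0,\qquad \mathbb E[rXw']=B_0[w]_2,\qquad S(w):=\mathbb E[rww']=J\big([w]_2^2-[w]_1^2\big),\\ Q(w):=\mathbb E[cw^2]+S(w)=([w]_0,[w]_1)\,M_2\,([w]_0,[w]_1)^\top+(K+J)[w]_2^2.\end{gathered}\tag{9}$$

In particular, $Q$ is positive definite on $\mathcal V$.

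### A.3 The limiting Hessian from a matrix product

**Lemma A.2 (Symmetric Hessian).** *As $\eta=\|(Y,Z_1,\dots,Z_C)\|\to0$,*

$$G_\infty=\mathbb E[1-c]+\tfrac12Q\Big(Cu+\sum_iv_i\Big)+\sum_iS(v_i)+O(\eta^3).\tag{10}$$

*Proof.* Let $b(t)=\phi_{I+Z_i}(t)-t$ and $x=x_{i-1}$. By (7), the fixed point $\tau$ of group $i$ solves $\tau=x+b(\tau)$. Substituting this equation into itself and using (8) gives

$$\tau=x+b(x)+b'(x)b(x)+O(\eta^3)=\phi_{I+Z_i}(x)+(w_{Z_i}w_{Z_i}')(x)+O(\eta^3).$$

The cycle ends with $x_i=\phi_{I+Y}(\tau)$. All the maps $\phi$ here have slope $1+O(\eta)$, and every $x_i$ is $x_0+O(\eta)$. Up to $O(\eta^3)$, each quadratic correction can thus be evaluated at $x_0$ and passes unchanged through the later maps. Those maps compose by matrix multiplication, so

$$x_C=\phi_{I+Z_*}(x_0)+\sum_iv_iv_i'+O(\eta^3),\qquad I+Z_*=(I+Y)(I+Z_C)\cdots(I+Y)(I+Z_1).$$

Put $w(X)=w_{Z_*}(X-\varphi)$, an element of $\mathcal V$. By (8),

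$$x_C-x_0=(1-\tfrac12\operatorname{tr}Z_*)\,w+\tfrac12ww'+\sum_iv_iv_i'+O(\eta^3).$$

The sample loss is $1-c+r(x_C-x_0)+\frac12c(x_C-x_0)^2+O(\eta^3)$. Since $\mathbb E[rw]=0$, its expectation is

$$\mathbb E[1-c]+\tfrac12Q(w)+\sum_iS(v_i)+O(\eta^3).$$

Finally, $Z_*=CY+\sum_iZ_i+O(\eta^2)$, so $Q(w)=Q(Cu+\sum_iv_i)+O(\eta^3)$. ∎

### A.4 The finite-depth gradient on the critical set

A dot denotes the derivative at $\bar\theta$ in a direction $(Y,Z_1,\dots,Z_C)$ of norm at most one.

**Lemma A.3 (First-group term).** *At $\bar\theta\in\mathcal M_1$, we have $x_C=x_0+O(p)$ and*

$$\dot x_C=Cu+\sum_iv_i+s\big(\varphi-\tfrac X2\big)v_1'+O(p),\qquad \dot G_m=-\tfrac12sB_0[v_1]_2+O(p).\tag{11}$$

*Proof.* At $\bar\theta$, both maps $\phi$ in (7) are the identity. With $d_i=t_{i,0}-x_{i-1}$, we get

$$t_{i,j}=x_{i-1}+2^{-j}d_i,\qquad x_i=x_{i-1}+pd_i,\qquad d_{i+1}=\tfrac12pd_i,\qquad d_1=\varphi-\tfrac X2.$$

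Thus $x_i=x_0+O(p)$ for all $i$, and $d_i=O(p)$ for $i\ge2$.

Differentiating (7) gives $\dot t_{i,j+1}=\frac12(\dot x_{i-1}+\dot t_{i,j}+w_{Z_i}(t_{i,j}))$, so

$$\dot t_{i,m}=(1-p)\dot x_{i-1}+p\,\dot t_{i,0}+p\sum_{j=0}^{m-1}2^jw_{Z_i}(x_{i-1}+2^{-j}d_i).$$

The $j$th summand is $2^jw_{Z_i}(x_{i-1})+d_iw_{Z_i}'(x_{i-1})+O(2^{-j})$. The derivatives $\dot x_{i-1}$ and $\dot t_{i,0}$ are bounded by Lemma A.1. Summing, and using $\dot x_i=\dot t_{i,m}+w_Y(t_{i,m})$, yields

$$\dot x_i=\dot x_{i-1}+u+v_i+s\,d_iv_i'+O(p).$$

Since $\dot x_0=0$, adding over $i$ proves the formula for $\dot x_C$. The formula for $\dot G_m=\mathbb E[(r+O(p))\dot x_C]$ follows from the first two identities in (9). ∎

### A.5 Proof of the uniform expansion

We now prove Proposition 3.1.

*The kernel of $H$.* Tie the copies in (10), so that $Z_i=Z$ and $v_i=v$. There is no linear term, and the quadratic term is

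$$\tfrac12C^2Q(u+v)+CJ\big([v]_2^2-[v]_1^2\big).$$

This is a nondegenerate form in five independent linear functions of $(Y,Z)$: the three coefficients of $u+v$, together with $[v]_1$ and $[v]_2$. Hence $\ker H$ is their common zero set, which has dimension three. The two scalings along $\mathcal M$ give $(u,v)=(0,0)$, and varying $\varphi$ gives $(u,v)=(1,-1)$. All five functions thus vanish on $T_{\bar\theta}\mathcal M$, so $\ker H=T_{\bar\theta}\mathcal M$. Continuity of $H$ follows from Lemma A.1.

*The limiting derivatives.* By (10), the Hessian of $G_\infty$ commutes with permutations of $B_1,\dots,B_C$. It therefore maps a tied displacement to a vector with $C$ equal low blocks. In (2), the full gradient adds $C$ of these blocks and the truncated gradient adds $C-1$. Thus

$$Dg_{\mathrm F,\infty}(\bar\theta)=H,\qquad Dg_{\mathrm T,\infty}(\bar\theta)=PH.\tag{12}$$

*The values at $\bar\theta$.* By (2) and (11),

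$$g_{\mathrm F,m}(\bar\theta)=sf+O(p),\qquad g_{\mathrm T,m}(\bar\theta)=O(p),\tag{13}$$

where $f$ is determined by $\langle f,(\alpha\mathsf R_\varphi Y,\beta\mathsf R_{-\varphi}Z)\rangle=-\frac12B_0[v]_2$. This linear form is nonzero, does not involve $Y$, vanishes on $T_{\bar\theta}\mathcal M$, and is continuous in $\bar\theta$. These are the stated properties of $f$.

*The remainder.* Choose $\delta_0$ so that the closed $\delta_0$-neighborhood of $\mathcal M_1$ lies in $\Omega^2$, and let $g_m$ be either gradient. By (2) and Lemma A.1, on this neighborhood $Dg_m=Dg_\infty+O(\rho^m)$ and the second derivatives of $g_m$ are bounded uniformly in $m$. Taylor's theorem gives

$$g_m(\bar\theta+n)=g_m(\bar\theta)+Dg_\infty(\bar\theta)n+O(\rho^m\|n\|+\|n\|^2).$$

Inserting (12) and (13) proves (3). ∎

### A.6 Proof of the main theorem

We use the tubular neighborhood theorem (Lee, 2013, Theorem 6.24): for an embedded submanifold of Euclidean space, $(\bar\theta,n)\mapsto\bar\theta+n$ is a diffeomorphism from a neighborhood of the zero section of the normal bundle onto a neighborhood of the submanifold. By compactness, its Jacobian is bounded above and away from zero for $\bar\theta\in\mathcal M_1$ and small $n$.

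Let $U$ be the open $\delta$-neighborhood of $\mathcal M_0$, with $\delta\le\delta_0$ small. Each $\theta\in U$ has a nearest point $\bar\theta$ on $\mathcal M$, lying in the relative interior of $\mathcal M_1$. Thus $\theta=\bar\theta+sz$ with $z$ normal and $s\|z\|=\operatorname{dist}(\theta,\mathcal M)<\delta$.

*Parts 1 and 2.* For $\bar\theta\in\mathcal M_1$ and normal $z$ with $s\|z\|\le\delta$, the remainders in (3), divided by $s$, are $O((m^{-1}+\delta)(1+\|z\|))$. Consequently,

$$\frac{D_m(\bar\theta+sz)}{s^2(1+\|z\|)^2}=\frac{\Psi(z)}{(1+\|z\|)^2}+O(m^{-1}+\delta),\tag{14}$$

with an implied constant independent of $\delta$. On the compact set $\mathcal M_1$, the quantities $\|H\|$, $\|H_N^{-1}\|$, $\|f\|$, and $1/\|f\|$ are bounded. The completed square (4) therefore gives constants $K_{\rm out},c_{\rm in},c_{\rm asc}>0$, independent of $\delta$, $m$, and $\bar\theta$, such that

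$$\frac{\Psi(z)}{(1+\|z\|)^2}\ \begin{cases}\ \ge2c_{\rm asc}&\text{if }\|z\|\ge K_{\rm out},\\ \ \le-2c_{\rm asc}&\text{if }\|z-z_*\|\le c_{\rm in}.\end{cases}$$

Fix $\delta$ so small that the error in (14) is at most $c_{\rm asc}$ in absolute value for all large $m$. The first case proves part 1. In the second case $z$ is bounded, so $s\|z\|\le\delta$ for large $m$. This proves part 2, in fact for every $\bar\theta\in\mathcal M_1$.

*Part 3.* At $n=sz_*$, equation (3) and $Pf=r_Cf$ give

$$g_{\mathrm F,m}/s=\tfrac12f+O(m^{-1}),\qquad g_{\mathrm T,m}/s=-\tfrac12r_Cf+O(m^{-1}).$$

Hence the cosine tends to $-1$.

Next, consider the difference between the output angles at depths $m$ and $\infty$ as a function of $\theta$. By Lemma A.3 and its limit as $m\to\infty$, this difference has value $O(p)$ and gradient $O(s)$ at $\bar\theta$. Its second derivatives are bounded by Lemma A.1. At $\bar\theta+sz_*$, it is therefore $O(p+s^2)=O(p)$. The same bound holds for the output vectors because $e$ is 1-Lipschitz.

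*Part 4.* By part 1, the ascent region in $U$ lies in the normal tube of radius $K_{\rm out}s$ over $\mathcal M_1$. The normal spaces have dimension five, so this tube has volume $O(s^5)$. The upper bound on the density gives probability $O(s^5)$.

For the lower bound, fix a sufficiently small compact neighborhood in $\mathcal M_1$ of a point of $\mathcal M_0$. The balls of part 2 over this neighborhood fill a volume at least a constant times $s^5$. For large $m$, they lie in the part of $U$ where the density has a positive lower bound. The probability is therefore $\Theta(s^5)$. ∎
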